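# The Least Discretization Constant of Accurate Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier neural operators (FNOs) are defined on a continuum and evaluated on grids, so their error is the sum of a model discrepancy and a discretization error. For a fixed network and inputs in $H^s(\mathbb T^d)$, the second term is known to be at most $CN^{-s}$ at resolution $N$, but the known constant grows with the network. We ask how small the constant can remain as the model discrepancy tends to zero. We determine the answer exactly, for every continuous target on a Sobolev ball and every rate $N^{-\alpha}$ with $0<\alpha\le s$. For $\alpha\le s-d/2$, it equals the best constant attainable by arbitrary numerical schemes designed separately for each grid. For $s-d/2<\alpha<s$, the same holds if the target is $\alpha/s$-Hölder in $L^2$ on every smaller ball, and otherwise the constant must diverge. At $\alpha=s$, an explicit Lipschitz term enters. One hidden Fourier layer with one mode always suffices. The proof rests on an inverse theorem showing that convergence on all uniform grids forces Hölder stability, except in the value of the input at the point common to all the grids.

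## 1 Introduction

An FNO [2] is a parameterized map $\Psi$ between function spaces. With the same parameters it defines an implementation $\Psi^N$ on every uniform grid with $N$ points per direction. Trautner, Lanthaler and Stuart [1] split the error in approximating a target operator $G$ as

$$
G-\Psi^N=\underbrace{[G-\Psi]}_{\text{model discrepancy}}+\underbrace{[\Psi-\Psi^N]}_{\text{discretization error}}. \tag{1.1}
$$

Universal approximation [3] makes the first term smaller than any $\varepsilon>0$. The main result of [1] bounds the second by $CN^{-s}$ for inputs in $H^s$, $s>d/2$.

These statements do not combine into an estimate $\varepsilon+CN^{-s}$ with $C$ independent of $\varepsilon$. The constant in [1] grows with the depth, the weights and the number of modes, none of which universal approximation keeps bounded. Some growth is unavoidable. For instance, an FNO trained in [1] to imitate the gradient converges under refinement at the rate set by its input, although no method recovers a gradient from samples at that rate.

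We therefore ask which operators can be approximated by FNOs with bounded discretization constants, and what the least bound is. There is an immediate obstruction, since $\Psi^N$ cannot outperform the best scheme that reads the same samples. A further cost is plausible, because an FNO must serve all resolutions with one set of weights. We determine exactly when this cost occurs and how large it is.

### 1.1 Contributions

The results are as follows.

- **(C1)** We give an exact formula for the least discretization constant of arbitrarily accurate FNOs, for every continuous target and every rate $0<\alpha\le s$. Its form changes at $\alpha=s-d/2$ and at $\alpha=s$.
- **(C2)** We prove an inverse theorem for arbitrary nonlinear schemes on uniform grids. For targets that commute with translations, it makes convergence at a given rate equivalent to stability together with output regularity.
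- **(C3)** We apply the formula to the two maps learned in [1]. For the elliptic cell problem the constant can be kept bounded. For the gradient its least value at accuracy $\varepsilon$ has order $\varepsilon^{-1/(s-1)}$.

Section 2 fixes notation. Section 3 states (C1) and (C2), Section 4 contains (C3) and two examples on sharpness, and Section 5 concludes. The proofs are in the appendices.

### 1.2 Related work

The closest work is [1], whose setting we adopt. Bendahi et al. [6] extend its bounds to fractional regularity, more general kernels and non-smooth activations, and prove stability estimates. Their constants also depend on the parameters of a given network. Subedi and Tewari [8] study discretization error in learning the linear core of an FNO. Bartolucci et al. [9] propose a framework in which continuous and discrete models agree exactly.

On the approximation side, Kovachki, Lanthaler and Mishra [3] prove universality for continuum FNOs, and for discrete FNOs at a resolution chosen according to the accuracy. Discrete FNOs that emulate spectral solvers are analyzed in [3, 7], and qualitative convergence under refinement is proved in [4]. Lanthaler, Li and Stuart [5] show that a single spatial average suffices for universality, and we use their architecture. Here we must also control the error on every grid simultaneously, with the optimal constant.

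Relating convergence to stability goes back to Lax and Richtmyer [15]. In machine learning, Levin et al. [10] identify transferability of compatible models with continuity on a limit space, and [11] studies universality in that framework. Mis et al. [12] formulate discretization stability as a Hölder condition and derive a representation theorem. Our inverse theorem deduces Hölder continuity from a convergence rate alone, without assuming that the schemes are linear, continuous or compatible. It is similar in spirit to converse theorems for the trapezoidal rule [16], which infer the smoothness of a single integrand.

Several tools are classical. Comparing inputs with identical samples is the basic method of information-based complexity [17]. The constant $\zeta$ below is the one from Sobolev's theory of lattice cubature [18]. Lemma E.1 uses a convex averaging device familiar from the theory of $M$-ideals [19], and Example 2 is an analogue of Stechkin's problem [20].

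## 2 Notation

Let $\|\cdot\|$ be the $L^2$ norm on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $e_k(x)=e^{2\pi i\langle k,x\rangle}$. For $s>d/2$ put

$$
\|a\|_s^2=\sum_{k\in\mathbb Z^d}(1+|k|^{2s})|\hat a(k)|^2,\qquad \gamma=s-\frac d2,\qquad \zeta^2=\sum_{\ell\in\mathbb Z^d\setminus\{0\}}|\ell|^{-2s}.
$$

The input set $\mathcal A$ is the closed unit ball of $H^s(\mathbb T^d;\mathbb R^{d_a})$. We give it the $L^2$ metric, in which it is compact. Let $\mathcal C$ be the space of continuous maps $G:\mathcal A\to L^2(\mathbb T^d;\mathbb R^{d_u})$, with norm $\|G\|_{\mathcal C}=\sup_{a\in\mathcal A}\|G(a)\|$. For $0<r<1$ write $G_r(a)=G(ra)$.

For $N\ge1$, let $X^{(N)}=(N^{-1}\mathbb Z^d)/\mathbb Z^d$ and $[[N]]=\mathbb Z\cap[-N/2,N/2)$. Let $I_N$ be trigonometric interpolation on $X^{(N)}$ with frequencies in $[[N]]^d$. The interpolants of $\mathbb R^{d_u}$-valued grid functions form a real vector space $Y_N$. For even $N$, its elements may be complex off the grid. Let $\Pi_J$ be Fourier truncation to $|k|_\infty\le J$, and let $V_J$ be the real trigonometric polynomials with these frequencies.

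**Definition 2.1 (Fourier neural operator).** Let $p(x)=(\cos2\pi x_j,\sin2\pi x_j)_{j=1}^d$ be the periodic positional encoding. An FNO is a map $\Psi(a)=\mathcal Q(v_T)$, where

$$
v_0=\mathcal P(a,p),\qquad v_{t+1}=\sigma\Big(W_tv_t+\sum_{k\in[[K]]^d}P_t^{(k)}\hat v_t(k)e_k+b_t\Big),\quad 0\le t<T.
$$

Here $\mathcal P$ and $\mathcal Q$ are shallow networks $u\mapsto A_2\sigma(A_1u+b)+b'$ acting pointwise, and the multipliers preserve real functions. The widths, $T$, $K$ and the parameters are arbitrary. The implementation $\Psi^N$ replaces each $\hat v_t(k)$ by the average of $v_te_{-k}$ over $X^{(N)}$, and applies $I_N$ to the output.

This is the model of [1] with periodic encoding and the usual outer affine maps in $\mathcal P,\mathcal Q$. We measure error in $L^2$, as in [1, Theorem 3.3 and Remark 3.4].

**Definition 2.2 (Discretization constants).** For an FNO $\Psi$ and a target $G\in\mathcal C$, set

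$$
C_\alpha(\Psi)=\sup_{N\ge1}\,N^\alpha\sup_{a\in\mathcal A}\|\Psi(a)-\Psi^N(a)\|,
$$

$$
C_\alpha(G,\varepsilon)=\inf\{C_\alpha(\Psi):\|G-\Psi\|_{\mathcal C}<\varepsilon\},\qquad C_\alpha^*(G)=\lim_{\varepsilon\downarrow0}C_\alpha(G,\varepsilon).
$$

Thus if $C>C^*_\alpha(G)$, then for every $\varepsilon>0$ there is one FNO for which the two terms of (1.1) are at most $\varepsilon$ and $CN^{-\alpha}$, for all $N$.

The remaining quantities do not involve networks. A *scheme* at resolution $N$ is any map $A:\mathcal A\to Y_N$ that depends only on $a|_{X^{(N)}}$. Define

$$
\mathcal E_N(G)=\inf_A\sup_{a\in\mathcal A}\|G(a)-A(a)\|,\qquad \rho_\alpha(G)=\sup_{N\ge1}N^\alpha\mathcal E_N(G).
$$

Stability is measured by

$$
L_\theta(G,r)=\sup_{a\ne b\in r\mathcal A}\frac{\|G(a)-G(b)\|}{\|a-b\|^\theta},\qquad \beta(G)=\sup_{0<r<1}\sqrt{1-r^2}\,L_1(G,r).
$$

We call $G$ *$\theta$-stable* if $L_\theta(G,r)<\infty$ for all $r<1$. We write $L^0_\theta(G,r)$ when the supremum is restricted to pairs with $a(0)=b(0)$. Output regularity is measured by

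$$
[G]_\alpha=\sup_{a\in\mathcal A}\,\sup_{J\ge0}\,(J+1)^\alpha\|G(a)-\Pi_JG(a)\|.
$$

This is finite exactly when $G(\mathcal A)$ is bounded in the Besov space $B^\alpha_{2,\infty}$.

## 3 Main results

The following hypotheses hold throughout.

**Assumptions 3.1.**

- **(A1)** The activation $\sigma$ is fixed, $C^\infty$, globally Lipschitz and not a polynomial. GeLU is an example.
- **(A2)** The real number $s$ exceeds $d/2$, and $0<\alpha\le s$. We write $\theta=\alpha/s$.
- **(A3)** The target $G$ belongs to $\mathcal C$.

Every FNO is Lipschitz on $L^2$, so (A3) is necessary for uniform approximation on $\mathcal A$.

**Theorem 3.2.** *Under Assumptions 3.1, the following identities hold in $[0,\infty]$.*

1. *If $\alpha\le s-d/2$, then $C^*_\alpha(G)=\rho_\alpha(G)$.*
2. *If $s-d/2<\alpha<s$, then $C^*_\alpha(G)=\rho_\alpha(G)$ when $G$ is $\alpha/s$-stable, and $C^*_\alpha(G)=\infty$ otherwise.*
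3. *If $\alpha=s$, then $C^*_s(G)=\max\{\rho_s(G),\ \zeta\beta(G)\}$.*

*The values are unchanged if only FNOs with $T=K=1$ are allowed.*

The lower bounds use no property of $\Psi^N$ except that it is a scheme. They therefore also cover implementations that upsample internally, or that discard modes when $K\ge N/2$. The theorem determines the whole trade-off in (1.1), because Definition 2.2 gives

$$
C_\alpha(G,\varepsilon)=\inf\{C^*_\alpha(G'):\|G-G'\|_{\mathcal C}<\varepsilon\}. \tag{3.1}
$$

The upper bound in part 1 and the lower bound in part 2 both depend on the next result.

**Theorem 3.3 (Inverse theorem).** *For each $r<1$ there is $c=c(d,s,\alpha,r)$ such that every $G\in\mathcal C$ satisfies*

$$
L^0_{\alpha/s}(G,r)\le c\,\rho_\alpha(G). \tag{3.2}
$$

*The stronger bound $L_{\alpha/s}(G,r)\le c\,\rho_\alpha(G)$ holds in each of the following cases:*

- *(i) $G$ commutes with translations;*
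- *(ii) $\alpha>s-d/2$ and $L_1(G,1)<\infty$.*

In case (ii) the bound does not depend on $L_1(G,1)$, so it applies uniformly to all FNOs. The origin appears in (3.2) because it is the only point common to all the grids. The proof writes any function vanishing there as a rapidly convergent series, each term of which vanishes on some fine grid.

**Corollary 3.4.** *Suppose $G$ commutes with translations. Then the following are equivalent:*

- *(a) $C^*_\alpha(G_r)<\infty$ for all $r<1$;*
- *(b) $G$ is $\alpha/s$-stable and $[G_r]_\alpha<\infty$ for all $r<1$;*
- *(c) $\rho_\alpha(G_r)<\infty$ for all $r<1$.*

*If $\alpha>s-d/2$, then (a) and (b) are equivalent for every $G\in\mathcal C$.*

At the rate $N^{-s}$ of [1], bounded constants are thus available on all smaller balls exactly when the target is $L^2$-Lipschitz on those balls and maps them to bounded sets of $B^s_{2,\infty}$.

**Remark 3.5.** No nonconstant target admits a faster rate. If $C_\alpha(\Psi)<\infty$ for some $\alpha>s$, Lemma C.1 shows that $\Psi$ is constant on $\mathcal A$.

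## 4 Examples

The first two targets are those used for training in [1]. The other two show that the cases of Theorem 3.2 cannot be merged. Let $\mathbf e$ be the first coordinate vector. The calculations are in Appendix F.

**Example 1: the cell problem.** Let $s$ be an integer and let the inputs be symmetric matrix fields. Put $A=I+\nu a$, where $\nu>0$ and $\nu\sup_{a\in\mathcal A}\|a\|_\infty<1$. Let $G(a)=\chi$ be the periodic mean-zero solution of

$$
\nabla\cdot(A\nabla\chi)=\nabla\cdot(A\mathbf e).
$$

Then $C^*_s(G)<\infty$. Hence there is a constant $C$ such that, for every $\varepsilon>0$, some FNO satisfies

$$
\sup_{a\in\mathcal A}\|G(a)-\Psi^N(a)\|\le\varepsilon+CN^{-s}\qquad\text{for all }N\ge1.
$$

**Example 2: the gradient.** Let $s>\max\{1,d/2\}$ and $G(a)=\nabla a$ for scalar $a$. Then

$$
C_s(G,\varepsilon)\asymp\varepsilon^{-1/(s-1)}\qquad(\varepsilon\to0).
$$

The rate $N^{-s}$ for an accurate gradient network therefore comes with a large constant, whatever its depth, width or number of modes.

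**Example 3: a point value.** Let $G(a)$ be the constant function $a(0)$. Every grid determines $G$ exactly, so $\rho_\alpha(G)=0$. Nevertheless,

$$
C^*_\alpha(G)=0\quad\text{for }\alpha\le s-d/2,\qquad C^*_\alpha(G)=\infty\quad\text{for }\alpha>s-d/2.
$$

**Example 4: a finite cost at the endpoint.** For scalar $a$, let $G(a)$ be the constant function

$$
\hat a(0)+\nu\sum_{M\ge1}M^{2s}\big(\operatorname{Re}\hat a(M\mathbf e)\big)^3.
$$

For small $\nu>0$ this target is $L^2$-Lipschitz on $\mathcal A$, and $\rho_s(G)<C^*_s(G)<\infty$. So the term $\zeta\beta(G)$ matters even for stable targets.

## 5 Conclusions

We have determined how small the discretization constant of an FNO can remain as its model discrepancy vanishes. Below the endpoint $\alpha=s$, sharing weights across resolutions either costs nothing or makes the constant diverge. A finite optimal constant is lost only when $\alpha>s-d/2$ and the target is unstable, and this never happens for targets that commute with translations. At the endpoint, the additional cost is governed by a weighted Lipschitz constant.

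The upper bounds are existence results. They give no estimate of width or weight size, and the networks attain the optimal constant by recognizing coarse grids through aliasing of the positional encoding. We do not know whether training at several resolutions approaches these constants.

# Appendices

Unless stated otherwise, $c$ depends only on $d,s,\alpha$ and the radius $r$, and may change from line to line. We write $r'=(1+r)/2$.

## A Sampling estimates and optimal schemes

Let $\|y\|_{(N)}^2=N^{-d}\sum_{\xi\in X^{(N)}}|y(\xi)|^2$. The standard interpolation estimates are

$$
\|I_Nh\|=\|h\|_{(N)},\qquad \|h-I_Nh\|\le cN^{-s}\|h\|_s. \tag{A.1}
$$

See [1, Appendix A], whose proof applies to all real $s>d/2$. In particular,

$$
\|h\|\le cN^{-s}\|h\|_s\qquad\text{if }h=0\text{ on }X^{(N)}. \tag{A.2}
$$

For $J\ge1$, Cauchy–Schwarz gives the first two of the following bounds, and optimizing in $J$ gives the third:

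$$
\|\Pi_Jh\|_\infty\le(2J+1)^{d/2}\|h\|,\qquad \|h-\Pi_Jh\|_\infty\le cJ^{-\gamma}\|h\|_s,\qquad \|h\|_\infty\le c\|h\|^{\gamma/s}\|h\|_s^{d/(2s)}. \tag{A.3}
$$

Fix a smooth $\psi$ supported in $[-1/8,1/8]^d$ with $\psi(0)=1$. For real $M\ge1$, let $\psi_M$ be the periodization of $\psi(M\,\cdot)$. A grid function $y$ is interpolated by $U_Ny=\sum_{\xi\in X^{(N)}}y(\xi)\psi_N(\cdot-\xi)$. We have

$$
\|\psi_M\|\le cM^{-d/2},\qquad \|\psi_M\|_s\le cM^\gamma,\qquad \|U_Ny\|_s+N^s\|U_Ny\|\le cN^s\|y\|_{(N)}. \tag{A.4}
$$

For integer orders these follow from scaling and disjointness of supports. The Sobolev interpolation inequality gives the other orders.

Schemes form a vector space, so $\mathcal E_N$ is a seminorm on $\mathcal C$, bounded by $\|\cdot\|_{\mathcal C}$. Also $\mathcal E_N(G_r)\le\mathcal E_N(G)$. As suprema of continuous seminorms, $\rho_\alpha$, $L_\theta(\cdot,r)$ and $\beta$ are convex and lower semicontinuous. The functional $C^*_\alpha$ is lower semicontinuous by its definition.

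Define the oscillation

$$
\omega_N(G)=\sup\{\|G(a)-G(b)\|:\ a,b\in\mathcal A,\ a=b\text{ on }X^{(N)}\}.
$$

**Lemma A.1.** *For $G\in\mathcal C$,*

$$
\omega_N(G)\le2\mathcal E_N(G),\qquad [G]_\alpha\le\rho_\alpha(G)\le\sup_NN^\alpha\omega_N(G)+2^\alpha[G]_\alpha .
$$

*In particular, $\rho_\alpha(G)\le cL_\theta(G,1)+2^\alpha[G]_\alpha$.*

*Proof.* A scheme returns the same value on inputs with the same samples, which gives the first bound. The second follows from $Y_{2J+1}=V_J$.

For the third, let $J=\lfloor(N-1)/2\rfloor$, so that $V_J\subset Y_N$ and $J+1\ge N/2$. Use the scheme that selects some $b\in\mathcal A$ with the given samples and returns $\Pi_JG(b)$. The last assertion follows from (A.2). ∎

**Lemma A.2.** *If $\tau>\mathcal E_N(G)$, there is a $C^\infty$ map $A$ from grid functions to $Y_N$ such that $\|G(a)-A(a|_{X^{(N)}})\|<\tau$ for all $a\in\mathcal A$.*

*Proof.* Take a scheme $A_0$ with error less than $\tau$, regarded as a function of the samples. By (A.3), sampling is continuous on $\mathcal A$, so its image is compact.

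For $y$ in this image, the set $\{a:\|G(a)-A_0(y)\|\ge\tau\}$ is compact, and none of its elements has samples $y$. Hence $y$ has a neighborhood such that $\|G(a)-A_0(y)\|<\tau$ whenever the samples of $a$ lie in it. Choose finitely many of these neighborhoods covering the image, and a subordinate smooth partition of unity $(\chi_i)$ on the image. By convexity, $A=\sum_i\chi_iA_0(y_i)$ has the required property. ∎

## B Proof of Theorem 3.3

Put $\nu_N(h)=\|h\|_s+N^s\|h\|$.

**Lemma B.1.** *There is an integer $m=m(d,s)$ with the following property. For any $N\ge1$, every $h\in H^s$ with $h(0)=0$ can be written as $h=h_0+\dots+h_m+h'$, where*

- *each $h_i$ vanishes on some $X^{(M)}$ with $N\le M<2N$, and $\|h_i\|_s\le c\,\nu_N(h)$;*
- *$h'(0)=0$ and $\nu_{2N}(h')\le\frac12\nu_N(h)$.*

*Proof.* Let $y_0=h|_{X^{(N)}}$. By (A.1), $N^s\|y_0\|_{(N)}\le c\,\nu_N(h)$. The function $h_0=h-U_Ny_0$ vanishes on $X^{(N)}$ and satisfies the required bound by (A.4).

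Say that an integer $M\in[N,2N)$ *avoids* $\xi\in X^{(N)}$ if $\operatorname{dist}(M\xi_j,\mathbb Z)\ge1/4$ for some coordinate $j$. Then $\xi$ has sup-distance at least $1/(4M)>1/(8N)$ from $X^{(M)}$, so $\psi_N(\cdot-\xi)$ vanishes on $X^{(M)}$.

Every $\xi\ne0$ is avoided by at least a third of these $M$. Indeed, some $\xi_j$ has reduced denominator $q\ge2$, and $q$ divides $N$. As $M$ runs through $N$ consecutive integers, $M\xi_j$ takes each of the values $0,1/q,\dots,(q-1)/q$ modulo one equally often. The interval $[q/4,3q/4]$ contains at least $\lfloor q/2\rfloor\ge q/3$ integers.

Since $y_0(0)=0$, averaging over $M$ shows that some $M$ avoids a set of points carrying at least a third of $\|y_0\|_{(N)}^2$. Obtain $y_1$ from $y_0$ by setting it to zero on this set. Then $h_1=U_N(y_0-y_1)$ vanishes on $X^{(M)}$, and $\|y_1\|_{(N)}^2\le\frac23\|y_0\|_{(N)}^2$.

Repeat this step to obtain $y_2,\dots,y_m$ and $h_i=U_N(y_{i-1}-y_i)$, and put $h'=U_Ny_m$. Then $h'(0)=0$. By (A.4), $\|h_i\|_s\le c\,\nu_N(h)$ and

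$$
\nu_{2N}(h')\le2^s\nu_N(h')\le c\,(2/3)^{m/2}\nu_N(h).
$$

The constant $c$ is independent of $m$, so a sufficiently large $m$ works. ∎

**Proof of (3.2).** Let $a\ne b$ belong to $r\mathcal A$, with $a(0)=b(0)$. Put $h=b-a$ and $N=\lceil\|h\|^{-1/s}\rceil$. Since $\|h\|\le\|h\|_s\le2$, we have $\nu_N(h)\le c$. Apply Lemma B.1 to the successive remainders at resolutions $N,2N,4N,\dots$. This gives

$$
h=\sum_{j\ge0}\sum_{i=0}^mh_{j,i},\qquad \sum_{j,i}\|h_{j,i}\|_s\le c_0(d,s),
$$

where $h_{j,i}$ vanishes on a grid of resolution at least $2^jN$.

Let $n=\lceil c_0/(1-r)\rceil$. For $0\le l<n$, pass from $a+lh/n$ to $a+(l+1)h/n$ by adding the functions $h_{j,i}/n$ one at a time. All intermediate points lie in $\mathcal A$. By Lemma A.1, the step $h_{j,i}/n$ changes $G$ by at most $2\rho_\alpha(G)(2^jN)^{-\alpha}$. Continuity of $G$ now gives

$$
\|G(b)-G(a)\|\le\frac{2n(m+1)}{1-2^{-\alpha}}\,\rho_\alpha(G)N^{-\alpha}\le c\,\rho_\alpha(G)\|h\|^\theta. \qquad ∎
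$$

**Proof in case (i).** Let $x_0=(1/2,\dots,1/2)$. By translation, the estimate just proved also holds for pairs agreeing at $x_0$. For arbitrary $a,b\in r\mathcal A$, split $h=b-a$ as $(1-\psi_1)h+\psi_1h$. The first term vanishes at $0$ and the second at $x_0$.

Multiplication by $\psi_1$ is bounded on $L^2$ and on $H^s$. We may therefore pass from $a$ to $b$ inside $r'\mathcal A$ by alternately adding $(1-\psi_1)h/n$ and $\psi_1h/n$, with $n$ depending only on $d,s,r$. Apply (3.2) or its translate, at radius $r'$, to each of the $2n$ steps. ∎

**Proof in case (ii).** Put $L=L^0_\theta(G,r')$, so that $L\le c\rho_\alpha(G)$. Choose $q>1$ with

$$
q^\gamma<2,\qquad 2^{1-\theta}q^{-\theta d/2}<1. \tag{B.1}
$$

This is possible because, at $q=2^{1/\gamma}$, the second quantity equals $2^{1-\alpha/\gamma}<1$.

Let $a\ne b$ belong to $r\mathcal A$, and put $\delta=\|b-a\|$ and $u=b(0)-a(0)$. By (A.3), $|u|\le c\delta^{\gamma/s}$. Let $\kappa>0$, and suppose first that $\delta\le\kappa^s$. Define

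$$
M_j=\kappa\delta^{-1/s}q^j\ge1,\qquad w_j=2^{-j}u\,\psi_{M_j}.
$$

By (A.4),

$$
\|w_j\|_s\le c\kappa^\gamma(q^\gamma/2)^j,\qquad \|w_j\|\le c\kappa^{-d/2}\delta\,2^{-j}q^{-jd/2}.
$$

Fix $\kappa$, independently of $a,b$, so that $\sum_j\|w_j\|_s\le r'-r$. Put $r_j=r+\sum_{i\le j}\|w_i\|_s$ and

$$
\Delta_j=\sup\{\|G(v+w_j)-G(v)\|:\ v,\ v+w_j\in r_j\mathcal A\}.
$$

Bisect a segment appearing in this supremum. Each half joins two points $v'$ and $v'+w_j/2$ of $r_j\mathcal A$. Insert between them the point $v'+w_{j+1}\in r_{j+1}\mathcal A$. Since $w_j/2-w_{j+1}$ vanishes at the origin,

$$
\Delta_j\le2\Delta_{j+1}+2L\|w_j/2-w_{j+1}\|^\theta.
$$

The Lipschitz hypothesis gives $2^j\Delta_j\le L_1(G,1)\,2^j\|w_j\|\to0$. Iterating and using (B.1), we obtain

$$
\Delta_0\le cL\delta^\theta\sum_{j\ge0}\big(2^{1-\theta}q^{-\theta d/2}\big)^j\le cL\delta^\theta.
$$

The functions $a+w_0$ and $b$ agree at the origin, so

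$$
\|G(b)-G(a)\|\le\Delta_0+L\|b-a-w_0\|^\theta\le cL\delta^\theta.
$$

If $\delta>\kappa^s$, divide $[a,b]$ into $\lceil2\kappa^{-s}\rceil$ equal segments and apply this bound to each. ∎

## C Lower bounds in Theorem 3.2

**Lemma C.1.** *Every FNO satisfies $\zeta\beta(\Psi)\le\liminf_{N\to\infty}N^s\mathcal E_N(\Psi)$.*

*Proof.* Call the right side $\lambda$. An FNO is continuously Fréchet differentiable between spaces of continuous functions. It is also Lipschitz on $L^2$, so each derivative $D\Psi(a)$ extends to a bounded operator on $L^2$.

Let $a,\phi$ be real trigonometric polynomials with $\|a\|_s\le r<1$ and $\|\phi\|^2<\zeta^2(1-r^2)$. Choose $n$ so that the latter inequality still holds with $\zeta_n^2=\sum_{0<|\ell|\le n}|\ell|^{-2s}$ in place of $\zeta^2$. Put

$$
w=\zeta_n^{-2}\sum_{0<|\ell|\le n}|\ell|^{-2s}e_\ell,\qquad h_N(x)=N^{-s}\phi(x)\big(1-w(Nx)\big).
$$

The function $h_N$ is real and vanishes on $X^{(N)}$. For large $N$, the functions $\phi e_{N\ell}$ have spectra disjoint from each other and from those of $a$ and $\phi$. Therefore

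$$
\|a\pm h_N\|_s^2\longrightarrow\|a\|_s^2+\zeta_n^{-2}\|\phi\|^2<1.
$$

By Lemma A.1, $\|\Psi(a+h_N)-\Psi(a-h_N)\|\le2\mathcal E_N(\Psi)$ for large $N$. On the other hand,

$$
\tfrac12N^s\big(\Psi(a+h_N)-\Psi(a-h_N)\big)=D\Psi(a)\big[\phi-\phi\,w(N\,\cdot)\big]+o(1),
$$

which converges weakly in $L^2$ to $D\Psi(a)\phi$. Hence $\|D\Psi(a)\phi\|\le\lambda$. Taking the supremum over $\phi$ gives

$$
\zeta\sqrt{1-r^2}\,\|D\Psi(a)\|_{L^2\to L^2}\le\lambda.
$$

Integrate along segments between trigonometric polynomials in $r\mathcal A$ and use density. This gives $\zeta\sqrt{1-r^2}\,L_1(\Psi,r)\le\lambda$. ∎

Since $\Psi^N$ is a scheme, $\rho_\alpha(\Psi)\le C_\alpha(\Psi)$. Lemma C.1 then gives $\zeta\beta(\Psi)\le C_s(\Psi)$. For $\alpha>\gamma$, Theorem 3.3(ii) gives $L_\theta(\Psi,r)\le cC_\alpha(\Psi)$. Letting $\Psi\to G$ and using lower semicontinuity, we conclude that

$$
\rho_\alpha(G)\le C^*_\alpha(G),\qquad \zeta\beta(G)\le C^*_s(G),\qquad L_\theta(G,r)\le c\,C^*_\alpha(G)\quad(\alpha>\gamma). \tag{C.1}
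$$

These are all the lower bounds in Theorem 3.2.

## D One network for all resolutions

All FNOs in Appendices D and E have $T=K=1$, and $C^*_\alpha$ may be read there with this restriction.

An *averaging model* $\Theta$ is a pair of smooth functions $f:\mathbb T^d\times\mathbb R^{d_a}\to\mathbb R^n$ and $F:\mathbb T^d\times\mathbb R^n\to\mathbb R^{d_u}$. Let $z(a)$ and $z^N(a)$ be the averages of $f(x,a(x))$ over $\mathbb T^d$ and over $X^{(N)}$, and set

$$
\Theta(a)=F(\cdot,z(a)),\qquad \Theta^N(a)=I_NF(\cdot,z^N(a)).
$$

We use two published facts.

- Under (A1), shallow networks approximate any smooth function in $C^m$ on compact sets, for every $m$ [13, Theorem 4.1].
- Let $D$ be a closed ball about zero of radius greater than $\sup_{a\in\mathcal A}\|a\|_\infty$. Moser's composition estimate gives an integer $m\ge\lceil s\rceil+1$ such that $\|g(\cdot,a(\cdot))\|_s\le c\|g\|_{C^m(\mathbb T^d\times D)}$ for all smooth $g$ and all $a\in\mathcal A$ [14, Chapter 13, §§3 and 10]. Here $c$ may also depend on $D$ and the numbers of components.

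**Lemma D.1.** *For every averaging model $\Theta$ and every $\varepsilon>0$ there is an FNO with $T=K=1$ such that $\|\Psi-\Theta\|_{\mathcal C}\le\varepsilon$ and*

$$
\|(\Psi-\Psi^N)(a)-(\Theta-\Theta^N)(a)\|\le\varepsilon N^{-s}\qquad(a\in\mathcal A,\ N\ge1).
$$

*Proof.* Let $Z$ be a closed cube whose interior contains $f(\mathbb T^d\times D)$. The vector $z-z^N$ is the mean of $(1-I_N)f(\cdot,a)$. By (A.1) and the composition estimate, $N^s(z-z^N)$ is a linear function of $f$ bounded by $c\|f\|_{C^m}$, uniformly in $a$ and $N$. Moreover,

$$
N^s(\Theta-\Theta^N)(a)=\Big(\int_0^1\partial_zF\big(\cdot,z^N+t(z-z^N)\big)\,dt\Big)N^s(z-z^N)+N^s(1-I_N)F(\cdot,z^N).
$$

The operators $N^s(1-I_N):H^s\to L^2$ are uniformly bounded. Thus both this expression and $\Theta(a)$ depend continuously on $f\in C^m(\mathbb T^d\times D)$ and $F\in C^m(\mathbb T^d\times Z)$, uniformly in $a$ and $N$. It suffices to find FNOs that are averaging models $(\tilde f,\tilde F)$ arbitrarily close to $(f,F)$ in these norms.

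Since $p$ is a smooth embedding, we can write $f(x,u)=f_1(u,p(x))$ and $F(x,z)=F_1(p(x),z)$ with $f_1,F_1$ smooth on Euclidean spaces. Choose $b$ with $\sigma'(b)\ne0$. For small $\eta>0$, the componentwise map $\Sigma(y)=\sigma(\eta y+b)$ is a diffeomorphism near $Z'=[-2,2]^{2d}\times Z$.

Let $\mathcal P$ consist of two shallow networks in parallel. The first reads only $p$ and approximates the identity, and the second approximates $f_1$. Then $v_0(x)=(\tilde p(x),\tilde f(x,a(x)))$, with $\tilde p,\tilde f$ close to $p,f$ in $C^m$. Take

$$
W_0=\eta\operatorname{diag}(I,0),\qquad P_0^{(0)}=\eta\operatorname{diag}(0,I),\qquad b_0=(b,\dots,b).
$$

Finally, let $\mathcal Q$ approximate $F_1\circ\Sigma^{-1}$ in $C^m(\Sigma(Z'))$. On the continuum and on every grid, this FNO is the averaging model given by $\tilde f$ and $\tilde F(x,z)=\mathcal Q(\Sigma(\tilde p(x),z))$. These are as close to $f$ and $F$ as desired. ∎

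Call $S$ *cylindrical* if $S=\Phi\circ\Pi_J$ for some $J$ and some smooth $\Phi:V_J\to V_J$, with the appropriate numbers of components. Cylindrical maps form a vector space. Put

$$
\beta_\alpha=0\quad(\alpha<s),\qquad \beta_s=\zeta\beta.
$$

**Lemma D.2.** *If $S=\Phi\circ\Pi_J$ is cylindrical, then*

$$
\limsup_{N\to\infty}N^\alpha\sup_{a\in\mathcal A}\|S(a)-\Phi(\Pi_JI_Na)\|\le\beta_\alpha(S).
$$

*In particular, $\limsup_NN^\alpha\mathcal E_N(S)\le\beta_\alpha(S)$.*

*Proof.* Let $N>2J$, $v=\Pi_Ja$ and $t=\|v\|_s$. The function $\Pi_JI_Na-v$ is real, and its coefficient at $|k|_\infty\le J$ is $\sum_{\ell\ne0}\hat a(k+\ell N)$. The frequencies $k+\ell N$ are distinct and lie outside $[-J,J]^d$. By Cauchy–Schwarz,

$$
\|\Pi_JI_Na-v\|^2\le(1-t^2)\max_{|k|_\infty\le J}\sum_{\ell\ne0}|k+\ell N|^{-2s}=(1-t^2)\big(\zeta^2+o(1)\big)N^{-2s}.
$$

As $\Phi$ is Lipschitz on bounded sets, this settles the case $\alpha<s$.

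If $t<r<1$, then $\|D\Phi(v)\|_{L^2\to L^2}\le L_1(S,r)$. Hence $\sqrt{1-t^2}\,\|D\Phi(v)\|_{L^2\to L^2}\le\beta(S)$, which also holds for $t=1$. Taylor's formula, whose remainder is $O(N^{-2s})$ uniformly in $a$, settles the case $\alpha=s$. ∎

**Proposition D.3.** *Every cylindrical $S$ satisfies $C^*_\alpha(S)\le\max\{\rho_\alpha(S),\beta_\alpha(S)\}$.*

*Proof.* Let $\mu$ exceed the right side. By Lemma D.2 there is $N_0>2J$ such that $\Phi(\Pi_JI_Na)$ approximates $S(a)$ within $\mu N^{-\alpha}$ for all $N>N_0$. For each $N\le N_0$, Lemma A.2 provides a smooth scheme $A_N$ for $S$ with error less than $\mu N^{-\alpha}$. We combine these schemes into one averaging model.

Let the first block of $f(x,u)$ be $(\cos2\pi jx_1)_{j=1}^{N_0}$. Let the second consist of the real and imaginary parts of $u\,e_{-k}(x)$ for $|k|_\infty\le N_0$. Write $z=(q,w)$ and $z^N=(q^N,w^N)$ accordingly. The first block records the resolution:

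$$
q=0,\qquad q^N=(\mathbf 1_{N\mid j})_{j=1}^{N_0}.
$$

Thus $q^N=0$ for $N>N_0$, while $q^1,\dots,q^{N_0}$ are distinct nonzero integer vectors.

The second block lists Fourier coefficients. Fourier synthesis therefore gives real linear maps $\Lambda$ into $V_J$, and $\Lambda_N$ into grid functions, such that

$$
\Lambda w(a)=\Pi_Ja,\qquad \Lambda w^N(a)=\Pi_JI_Na\quad(N>N_0),\qquad \Lambda_Nw^N(a)=a|_{X^{(N)}}\quad(N\le N_0).
$$

Take a smooth $\chi$ supported in $\{|q|\le1/2\}$ with $\chi(0)=1$, and define

$$
F(x,q,w)=\chi(q)\,\Phi(\Lambda w)(x)+\sum_{N=1}^{N_0}\chi(q-q^N)\operatorname{Re}A_N(\Lambda_Nw)(x).
$$

Then $\Theta=S$, and $\Theta^N(a)=\Phi(\Pi_JI_Na)$ for $N>N_0$. For $N\le N_0$ we have $\Theta^N(a)=A_N(a|_{X^{(N)}})$, because $I_N\operatorname{Re}y=y$ for $y\in Y_N$. Hence $\|\Theta(a)-\Theta^N(a)\|\le\mu N^{-\alpha}$ for all $a$ and $N$. Lemma D.1 now gives $C^*_\alpha(S)\le\mu$. ∎

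## E Upper bounds in Theorem 3.2

A cylindrical approximation of $G$ may have a poor constant at intermediate resolutions. Averaging approximations whose poor resolutions are disjoint removes this loss.

**Lemma E.1.** *Suppose cylindrical maps $S_j$ converge to $G$ in $\mathcal C$, with $\rho_\alpha(S_j)\le R<\infty$ and $\beta_\alpha(S_j)\le b<\infty$ for all $j$. Then $C^*_\alpha(G)\le\max\{\rho_\alpha(G),b\}$.*

*Proof.* Let $\mu>\max\{\rho_\alpha(G),b\}$ and put

$$
\mathcal N_j=\{N:N^\alpha\mathcal E_N(S_j)>\mu\}.
$$

Each $\mathcal N_j$ is finite by Lemma D.2. Each $N$ belongs to only finitely many $\mathcal N_j$, since $\mathcal E_N(S_j)\to\mathcal E_N(G)$. After passing to a subsequence, the sets $\mathcal N_j$ are therefore pairwise disjoint.

The means $\bar S_n=n^{-1}\sum_{j\le n}S_j$ are cylindrical and converge to $G$. At any resolution, at most one summand has $N^\alpha\mathcal E_N(S_j)>\mu$. Convexity gives

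$$
\rho_\alpha(\bar S_n)\le\mu+R/n,\qquad \beta_\alpha(\bar S_n)\le b.
$$

Proposition D.3 and lower semicontinuity yield $C^*_\alpha(G)\le\mu$. ∎

**Completion of the proof of Theorem 3.2.** By (C.1), we may assume that $\rho_\alpha(G)$ and $\beta_\alpha(G)$ are finite, and that $G$ is $\theta$-stable if $\alpha>\gamma$. We must prove that $C^*_\alpha(G)\le\max\{\rho_\alpha(G),\beta_\alpha(G)\}$.

Fix $r<1$. We will construct cylindrical maps $S\to G_r$ with $\rho_\alpha(S)$ bounded and $\beta_\alpha(S)\le\beta_\alpha(G)$. Since $\rho_\alpha(G_r)\le\rho_\alpha(G)$, Lemma E.1 then gives the required bound for $C^*_\alpha(G_r)$. Letting $r\uparrow1$ completes the proof, because $G_r\to G$ in $\mathcal C$.

Let $0<\delta\le(1-r)/4$ and $t_0=1+(1-r)/4$, so that $rt_0+\delta\le r'$. Take a smooth probability density $\eta$ on $V_J$ supported in $\{\|w\|_s\le\delta\}$, and define

$$
\Phi(v)=\int_{V_J}\Pi_JG(rv+w)\,\eta(w)\,dw. \tag{E.1}
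$$

This is smooth near $\{v\in V_J:\|v\|_s\le t_0\}$. Extend it to $V_J$ using a compactly supported cutoff equal to one on that set. On that set, $\Phi$ inherits the Hölder bounds $L_\theta(G,r')$ and $L^0_\theta(G,r')$. Its values there also satisfy the tail bound $[G]_\alpha$, which is finite by Lemma A.1.

*Case $\alpha>\gamma$.* Take $S=\Phi\circ\Pi_J$. Since $G$ is uniformly continuous with compact range, $S\to G_r$ as $J\to\infty$ and $\delta\to0$. Lemma A.1 gives

$$
\rho_\alpha(S)\le cL_\theta(G,r')+2^\alpha[G]_\alpha.
$$

If $\alpha=s$, then for $0<t<1$,

$$
L_1(S,t)\le rL_1(G,rt+\delta)\le\frac{r\beta(G)}{\sqrt{1-(rt+\delta)^2}}\le\frac{\beta(G)}{\sqrt{1-t^2}},
$$

where the last step uses $r+\delta\le1$. Hence $\beta(S)\le\beta(G)$.

*Case $\alpha\le\gamma$.* Here $\beta_\alpha=0$, but Theorem 3.3 provides only $L^0_\theta(G,r')<\infty$. We first modify the projection so that it preserves $a(0)$.

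Let $J=\kappa J'$ with positive integers $\kappa,J'$, and put

$$
D_{J'}=(2J'+1)^{-d}\sum_{|k|_\infty\le J'}e_k,\qquad \Pi'a=\Pi_Ja+\big(a(0)-\Pi_Ja(0)\big)D_{J'}.
$$

Then $\Pi'a(0)=a(0)$, $\|D_{J'}\|=(2J'+1)^{-d/2}$ and $\|D_{J'}\|_s\le c(J')^\gamma$. By (A.3),

$$
\|\Pi'a\|_s\le1+c\kappa^{-\gamma}\quad(a\in\mathcal A),\qquad \|\Pi'h\|\le(1+\kappa^{d/2})\|h\|\quad\text{if }h(0)=0. \tag{E.2}
$$

Fix $\kappa$ so that $1+c\kappa^{-\gamma}<t_0$. As $J'\to\infty$, we have $\|\Pi'a-a\|\to0$ uniformly on $\mathcal A$.

Next we replace the point value by $\lambda_n(a)=n^{-1}\sum_{i=1}^n\Pi_{2^i}a(0)$. By (A.3), $|\lambda_n(a)-a(0)|\le c/n$ on $\mathcal A$. If $\|h\|_s\le2$ and $h$ vanishes on $X^{(N)}$, then $h(0)=0$, and (A.2)–(A.3) give

$$
|\lambda_n(h)|\le\frac cn\sum_{i\ge1}\min\{2^{id/2}N^{-s},\,2^{-i\gamma}\}\le\frac cn\,N^{-\gamma}. \tag{E.3}
$$

Define

$$
S(a)=\Phi(v_a),\qquad v_a=\Pi'a+\big(\lambda_n(a)-a(0)\big)D_{J'}.
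$$

The term $a(0)$ cancels in $v_a$, so $S$ is cylindrical. Given $J'$ and $\delta$, choose $n\ge\max\{J',\operatorname{Lip}\Phi\}$ so large that

$$
\big\|\Pi'b+(\lambda_n(a)-a(0))D_{J'}\big\|_s\le t_0\qquad(a,b\in\mathcal A).
$$

Then $[S]_\alpha\le[G]_\alpha$, and $S\to G_r$ as $J'\to\infty$ and $\delta\to0$.

Suppose $a,b\in\mathcal A$ agree on $X^{(N)}$. Put $h=a-b$ and $v=\Pi'b+(\lambda_n(a)-a(0))D_{J'}$. The difference $v_a-v=\Pi'h$ vanishes at the origin, and $v-v_b=\lambda_n(h)D_{J'}$. By (A.2), (E.2) and (E.3),

$$
\|S(a)-S(b)\|\le L^0_\theta(G,r')\|\Pi'h\|^\theta+\operatorname{Lip}(\Phi)\,|\lambda_n(h)|\le cL^0_\theta(G,r')N^{-\alpha}+cN^{-\gamma}.
$$

Since $\alpha\le\gamma$, Lemma A.1 bounds $\rho_\alpha(S)$ independently of $J'$ and $\delta$. ∎

**Proof of Corollary 3.4.** Under (b), both $L_\theta(G_r,1)$ and $[G_r]_\alpha$ are finite. Lemma A.1 and Theorem 3.2 give (a). By (C.1), (a) implies (c). By Lemma A.1, (c) implies $[G_r]_\alpha<\infty$.

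If $G$ commutes with translations, then (c) and Theorem 3.3(i) show that every $G_r$ is $\theta$-stable, and hence so is $G$. If $\alpha>\gamma$, the same conclusion follows from (a) and (C.1) without any symmetry. ∎

## F Calculations for Section 4

**Example 1.** Constants may depend on $\nu$. Put $g=\nabla\chi-\mathbf e$, so that $\nabla\cdot(Ag)=0$. The energy estimate gives $\|g\|\le c$.

Suppose first that $a$ is smooth. Differentiate the equation by a multi-index $m$ of order $s$ and test with $\partial^m\chi$. Ellipticity gives

$$
\|\partial^mg\|\le c\sum_{0<j\le m}\|\partial^jA\,\partial^{m-j}g\|.
$$

Fix $0<\delta<\min\{1,\gamma\}$. Multiplication maps $H^{s-|j|}\times H^{|j|-\delta}$ boundedly into $L^2$, because both orders are nonnegative and their sum exceeds $d/2$. Thus $\|g\|_s\le c(1+\|g\|_{s-\delta})$. Interpolating with the energy estimate gives $\|g\|_s\le c$, and hence $\|g\|_\infty\le c$.

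For any other $a'\in\mathcal A$, subtracting the two equations yields

$$
\|\nabla(\chi-\chi')\|\le c\|(A-A')g\|\le c\|a-a'\|.
$$

By density, both estimates extend to all $a\in\mathcal A$. So $L_1(G,1)$ and $[G]_s$ are finite, and Lemma A.1 and Theorem 3.2 give $C^*_s(G)<\infty$.

**Example 2.** The map $G'=\nabla\Pi_J$ satisfies

$$
\|G-G'\|_{\mathcal C}\le2\pi J^{1-s},\qquad L_1(G',1)+[G']_s\le cJ.
$$

Hence $C^*_s(G')\le cJ$, and (3.1) gives the upper bound.

Conversely, suppose $\|G-\Psi\|_{\mathcal C}<\varepsilon\le1$. Let $k=\lfloor\varepsilon^{-1/(s-1)}\rfloor$ and $a=\frac12k^{-s}\cos2\pi kx_1$, which lies in $\frac12\mathcal A$. Comparing $\Psi(a)$ with $\Psi(0)$ gives

$$
L_1(\Psi,\tfrac12)\ge2\pi k-\frac{2\varepsilon}{\|a\|}\ge2\pi k-6\varepsilon k^s\ge\frac k4.
$$

Lemma C.1 now gives the lower bound.

**Example 3.** By (A.4), a fixed small multiple of $M^{-\gamma}\psi_M$ lies in $\frac12\mathcal A$ for all $M\ge1$. Its value at the origin has order $M^{-\gamma}$, and its $L^2$ norm is $O(M^{-s})$. Thus $G$ is not $\alpha/s$-stable when $\alpha>\gamma$. Both assertions follow from Theorem 3.2.

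**Example 4.** Write $a_M=\operatorname{Re}\hat a(M\mathbf e)$ and $Q(a)=\sum_MM^{2s}a_M^3$. On $\mathcal A$ we have $|Q(a)-Q(b)|\le3\|a-b\|$, so $C^*_s(G)<\infty$. Testing on constants gives $\beta(G)\ge1$, and hence $C^*_s(G)\ge\zeta$. It remains to prove that $\rho_s(G)<\zeta$.

Since $G$ is scalar, the scheme returning the midpoint of its possible values gives $\mathcal E_N(G)\le\frac12\omega_N(G)$. Write a pair of inputs with equal samples as $v\pm h$. Then $h=0$ on $X^{(N)}$ and $\|v\|_s^2+\|h\|_s^2\le1$. For $\ell\ne0$ put

$$
y_\ell=-|\ell N|^s\operatorname{Re}\hat h(\ell N),\qquad y^*_\ell=|\ell|^{-s}/\zeta,
$$

so that $\|y\|_{\ell^2}\le1=\|y^*\|_{\ell^2}$. The grid average of $h$ is zero, which means $\sum_{\ell\in\mathbb Z^d}\hat h(\ell N)=0$. Therefore

$$
\tfrac12N^s\big(G(v+h)-G(v-h)\big)=\zeta\langle y,y^*\rangle+\nu R,\qquad R=N^s\sum_MM^{2s}\big(h_M^3+3v_M^2h_M\big).
$$

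By (A.2), $N^s|h_M|\le c$, and so $|R|\le c$.

Let $0<\delta<1$. If $\langle y,y^*\rangle\ge1-\delta$, then

$$
\|y-y^*\|_{\ell^2}^2\le2\delta,\qquad \|v\|_s^2+\sum_{N\nmid M}M^{2s}h_M^2\le1-\|y\|_{\ell^2}^2\le2\delta.
$$

In that case, uniformly in $N$,

$$
R=-\sum_{j\ge1}j^{-s}y_{j\mathbf e}^3+O(\delta)=-\zeta^{-3}\sum_{j\ge1}j^{-4s}+O(\sqrt\delta).
$$

Fix $\delta$ so small that this is at most $-\zeta^{-3}/2$. Combining this with the case $\langle y,y^*\rangle<1-\delta$, and replacing $h$ by $-h$ to bound absolute values, we obtain

$$
\rho_s(G)\le\max\Big\{\zeta-\frac{\nu}{2\zeta^3},\ (1-\delta)\zeta+c\nu\Big\}<\zeta
$$

for all sufficiently small $\nu>0$. ∎
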